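# The covariance determinant of the fractional Ornstein–Uhlenbeck process of the second kind, and a Fisher–Hartwig formula for irregular sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fractional Ornstein–Uhlenbeck processes of the first and second kind are driven by a fractional Brownian motion $B$ and by a weighted time change of $B$, respectively. We prove that on $[0,T]$ the ratio of their covariance determinants is exactly $\big(\frac{2H}{T}\sinh\frac{T}{2H}\big)^{(H-1/2)^2}$, for every $H\in(0,1)$. For a general smooth time change, the determinant depends only on the values and slopes of the time change at the two endpoints. We deduce a Fisher–Hartwig formula, with a non-asymptotic error bound, for fractional Brownian motion observed at unequally spaced times.

## 1. Introduction

Let $B$ be a two-sided fractional Brownian motion with Hurst parameter $H\in(0,1)$, and put $s=\frac12-H$. The Langevin equation
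$$dX_t=-\theta X_t\,dt+dY_t,\qquad X_0=0, \tag{1.1}$$
defines the fractional Ornstein–Uhlenbeck process of the first kind when $Y=B$. It defines the process of the second kind [8] when $Y$ is
$$Y^{(1)}_t=\int_0^te^{-u}\,dB_{a(u)},\qquad a(t)=He^{t/H}.$$

Azmoodeh and Morlanes base their study of the drift on a representation of $Y^{(1)}$ as a Volterra perturbation of $B$ [1, Lemma 3.1]. We ask how this perturbation changes the covariance determinant. The answer is the Gaussian normalizing constant in the likelihood ratio between the two kinds.

The question makes sense for every smooth increasing $a$. Put
$$Y^a_t=\int_0^ta'(u)^{-H}\,dB_{a(u)},\qquad \rho_a(x,y)=\frac{a(x)-a(y)}{(x-y)\sqrt{a'(x)a'(y)}}. \tag{1.2}$$
We show that the covariance determinant of $Y^a$ relative to $B$ on $[0,T]$ equals $\rho_a(0,T)^{s^2}$.

We then turn to discrete observations. Let $D(t)$ be the determinant of the correlation matrix of the increments of $B$ along $t_0<\dots<t_n$. For equal steps this is a Toeplitz determinant $D_n$. Its asymptotics follow from Widom's theorem on Fisher–Hartwig symbols [14], and its dependence on $H$ is studied in [9]. For unequal steps $h_k=t_k-t_{k-1}$, the standard estimate is $c^n\le D(t)\le1$, from local nondeterminism [12]. For slowly varying steps we obtain
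$$D(t)\sim D_n\Big(\frac{t_n-t_0}{n\sqrt{h_1h_n}}\Big)^{s^2}.$$
The ratio of the largest step to the smallest may be as large as $e^{o(\sqrt n)}$.

The closest earlier work is that of Baudoin and Nualart [2], on which the lemma in [1] rests. They study equivalence in law under such time changes, and we do not claim the equivalence itself as new. That smooth diffeomorphisms preserve these fractional Sobolev norms up to Hilbert–Schmidt operators is an idea found in Neretin's work [10]. Related determinants have been evaluated for variable-coefficient Toeplitz matrices with smooth nonvanishing symbols [5], and for Toeplitz symbols with an emerging singularity [4]. Our matrices have a singular limiting symbol and are in general not Toeplitz. We know of no earlier version of either of our formulas.

Section 2 collects the tools. Section 3 states and proves the results. Three computations are postponed to the appendix.

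## 2. Preliminaries

We write $\hat g(\tau)=\int e^{-i\tau z}g(z)\,dz$. For a random variable, $\|\cdot\|$ is the $L^2(\Omega)$ norm. Constants $c,C$ and those in $O(\cdot)$ depend only on $H$, unless the context indicates otherwise.

### 2.1. Clocks

A *clock* is a $C^\infty$ function $a$ on $[0,T]$ with $a'>0$. The index $0$ refers to the identity clock, so $Y^0=B$. Integrals of smooth functions are defined by integration by parts.

Let $\mathcal H$ be the completion of $C_c^\infty(0,T)$ under the norm $\|\int g\,dB\|$. By $L^2$-continuity of $B$, it contains the indicators of intervals. The *relative covariance operator* $A_a$ on $\mathcal H$ is defined by
$$\langle A_ag,g\rangle_{\mathcal H}=\Big\|\int g\,dY^a\Big\|^2 .$$
Lemma 3.2 below shows that it is bounded and invertible.

Define a diffeomorphism $\xi_a:(0,T)\to\mathbb R$ by
$$\xi_a(x)=\log\frac{a(x)-a(0)}{a(T)-a(x)}.$$
Since $e^{\xi_a}$ is a Möbius function of $a$,
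$$L_a(x,y):=\frac{a'(x)a'(y)}{(a(x)-a(y))^2}=\frac1{(x-y)^2\rho_a(x,y)^2}=\frac{\xi_a'(x)\xi_a'(y)}{4\sinh^2\frac{\xi_a(x)-\xi_a(y)}2}. \tag{2.1}$$

### 2.2. The stationary process of the second kind

For $0<p<\frac12$, Euler's beta integral gives
$$\int\frac{e^{-i\tau z}\,dz}{(2\cosh\frac z2)^{2p}}=\frac{|\Gamma(p+i\tau)|^2}{\Gamma(2p)},\qquad 
\int\frac{e^{-i\tau z}\,dz}{|2\sinh\frac z2|^{2p}}=\frac{|\Gamma(p+i\tau)|^2}{\Gamma(2p)}\,\frac{\cosh\pi\tau}{\cos\pi p}. \tag{2.2}$$
Put $c_H=\Gamma(2H+1)\sin\pi H$ and
$$f(\tau)=c_H\frac{|\Gamma(1-H+i\tau)|^2}{|\Gamma(\frac12+i\tau)|^2},\qquad f_U(\tau)=\frac{f(\tau)}{H^2+\tau^2}.$$
For $H>\frac12$, the function $f$ is the Fourier transform of $H(2H-1)|2\sinh\frac z2|^{2H-2}$. Up to scaling, this is the covariance kernel of $dY^{(1)}$.

The process $U_z=e^{-Hz}B_{e^z}$ is, again up to scaling, the stationary process of the second kind with $\theta=1$.

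**Proposition 2.1** (see [7, 11]). *The covariance function of $U$ has Fourier transform $f_U$. Moreover*
$$\mathbb E[B_{-1}\mid U]=\frac{\cos\pi H}{2\pi}\int\frac{U_z\,dz}{\cosh(z/2)},\qquad v_H:=\operatorname{Var}(B_{-1}\mid U)>0 .$$

*Proof.* We have
$$\mathbb E[U_0U_z]=\cosh Hz-\tfrac12|2\sinh\tfrac z2|^{2H},\qquad \mathbb E[B_{-1}U_z]=\cosh Hz-\tfrac12(2\cosh\tfrac z2)^{2H}.$$
Both functions decay exponentially. For $H>\frac12$, apply $H^2-\partial_z^2$ and use (2.2). The Fourier transforms are then $f_U$ and $f_U\cos(\pi H)/\cosh\pi\tau$. Analytic continuation extends this to all $H$, and the quotient of the two transforms gives the predictor. Finally, $v_H>0$ by the Mandelbrot–Van Ness representation and time reversal. ∎

### 2.3. Gaussian determinants

We use two standard facts [3, 13].

**Proposition 2.2.** *Let $A$ be a positive invertible operator on a separable Hilbert space, with $A-I$ of trace class.*

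1. *If finite-dimensional subspaces increase to a dense subspace, the determinants of the compressions of $A$ converge to $\det A$. In any basis $(g_i)$ of such a subspace, the determinant of the compression is $\det\langle Ag_i,g_j\rangle/\det\langle g_i,g_j\rangle$.*
2. *The centered Gaussian laws with covariances $\langle Ag,h\rangle$ and $\langle g,h\rangle$ are equivalent.*

## 3. Main Results

**Theorem 3.1.** *For every $H\in(0,1)$ and every clock $a$, the operator $A_a-I$ is of trace class, and*
$$\det A_a=\left(\frac{a(T)-a(0)}{T\sqrt{a'(0)a'(T)}}\right)^{(H-\frac12)^2}.$$
*For the noise $Y^{(1)}$ of the second kind, this is $\big(\frac{2H}T\sinh\frac T{2H}\big)^{(H-\frac12)^2}$.*

Let $P^a_\theta$ be the law on $C[0,T]$ of the solution of (1.1) with $Y=Y^a$. For a path $X$, let $y_m$ be the vector of values of $X_t+\theta\int_0^tX_u\,du$ at the times $kT2^{-m}$, $1\le k\le 2^m$. Let $\Sigma^a_m$ be the covariance matrix of $Y^a$ at these times.

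**Theorem 3.2.** *The laws $P_\theta^a$ and $P_\theta^0$ are equivalent. The limit*
$$\mathcal E=\lim_{m\to\infty}y_m^{\top}\big[(\Sigma^a_m)^{-1}-(\Sigma_m^0)^{-1}\big]y_m$$
*exists almost surely, and*
$$\frac{dP^a_\theta}{dP^0_\theta}=\rho_a(0,T)^{-s^2/2}\,e^{-\mathcal E/2}.$$

The third theorem concerns the determinants $D(t)$ and $D_n$ of the introduction. Put $\delta_k=\log(h_{k+1}/h_k)$.

**Theorem 3.3.** *Let $H\in(0,1)$ and $\frac1n\le\varepsilon\le1$. Suppose that $|\delta_k|\le\varepsilon$ and $|\delta_{k+1}-\delta_k|\le\varepsilon^2$ for all $k$. Then*
$$\left|\log\frac{D(t)}{D_n}-\Big(H-\frac12\Big)^2\log\frac{t_n-t_0}{n\sqrt{h_1h_n}}\right|\le C\,n\varepsilon^2,$$
*where $C$ depends only on $H$.*

**Remark 3.1.** For $t_k=a(kT/n)$ with a fixed clock, one can take $\varepsilon$ of order $1/n$, and the error is $O(1/n)$.

The horizon may also grow. The process of the second kind with $\theta=1$ is $X_t=e^{-t}(B_{a(t)}-B_{a(0)})$. Observing it at the times $k\Delta$, with $\Delta\le H$, leads to $t_k=He^{k\Delta/H}$. With $T=n\Delta$ we get
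$$\frac{D(t)}{D_n}=\Big(\frac{2H}T\sinh\frac T{2H}\Big)^{s^2}\exp O\Big(n\Delta^2+\frac1n\Big).$$
So the continuous formula persists whenever $n\to\infty$ and $n\Delta^2\to0$.

**Remark 3.2.** The function $u(x)=x\rho_a(0,x)$ solves $u''+\frac12S_au=0$ with $u(0)=0$ and $u'(0)=1$, where $S_a$ is the Schwarzian derivative of $a$. Thus $\rho_a(0,T)$ is the Gelfand–Yaglom determinant [6] of $-\partial^2-\frac12S_a$ relative to $-\partial^2$, with Dirichlet conditions. Theorem 3.1 says that the determinant of the nonlocal operator $A_a$ is a power of this local one.

The proofs rest on four lemmas. The first is an exact identity of Szegő type: when a stationary process is reparametrized, the determinant depends only on the total amount of time inserted.

**Lemma 3.1.** *Let $r\in\mathbb R$ and $c_0>0$. Let $m$ be smooth, even and strictly positive, and suppose that for every $j\ge0$ the $j$-th derivative of $m(\tau)-c_0|\tau|^{2r}$ is $O(|\tau|^{2r-2-j})$ at infinity. Let $\mathcal H_m$ be the Sobolev space $W^{r,2}(\mathbb R)$ with squared norm $\frac1{2\pi}\int|\hat g|^2m$.*

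*Let $\phi$ be a diffeomorphism of $\mathbb R$ with $\phi'-1$ in the Schwartz class, and define $V$ by $(Vg)\circ\phi=(\phi')^{r-1/2}g$. Then $V$ is bounded and invertible on $\mathcal H_m$, the operator $V^*V-I$ is of trace class, and*
$$\log\det V^*V=\kappa(m)\int(\phi'-1),\qquad \kappa(m)=\frac1{2\pi}\int\log\frac{m(\tau)}{c_0|\tau|^{2r}}\,d\tau .$$

*Proof.* Constants here may depend on $m$ and $\phi$. For $\lambda\in[0,1]$, let $V_\lambda$ correspond to $\phi_\lambda=\mathrm{id}+\lambda(\phi-\mathrm{id})$. The functions $\phi_\lambda'$ are bounded above and below and have bounded derivatives. Hence $V_\lambda$ and its transpose are bounded, invertible and strongly continuous in $\lambda$ on every Sobolev space. In particular, $V_\lambda^*$ is strongly continuous.

Put $w=(\phi-\mathrm{id})\circ\phi_\lambda^{-1}$. Then $w'$ is a Schwartz function depending continuously on $\lambda$, and $\int w'=\int(\phi'-1)$. For $g\in C_c^\infty$,
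$$\partial_\lambda V_\lambda g=-\mathcal LV_\lambda g,\qquad \mathcal Lg=wg'+(\tfrac12-r)w'g .$$
Write $u=\frac{\tau+\eta}2$ and $\zeta=\tau-\eta$. In the sense of distributions,
$$\widehat{\mathcal Lg}(\tau)=\frac i{2\pi}\int\hat w(\zeta)(u-r\zeta)\hat g(\eta)\,d\eta .$$
Identify $\mathcal H_m$ with $L^2$ through $g\mapsto\sqrt{m/2\pi}\,\hat g$. Then $S_\lambda=-(\mathcal L+\mathcal L^*)$ has the smooth kernel
$$-\frac{\widehat{w'}(\zeta)}{2\pi}\,\frac{R(u,\zeta)}{\sqrt{m(\tau)m(\eta)}},\qquad R=u\,\frac{m(\tau)-m(\eta)}{\zeta}-r\big(m(\tau)+m(\eta)\big).$$

Suppose first that $|u|\ge\max(2,|\zeta|)$. The pure power $c_0|\tau|^{2r}$ contributes to $R$ the product of $|u|^{2r}$ and a smooth even function of $\zeta/u$ that vanishes at $0$. This contribution is $O(\zeta^2|u|^{2r-2})$. The rest of $m$ contributes $O(|u|^{2r-2})$. Every derivative of $R$ is likewise $O((1+\zeta^2)|u|^{2r-2})$.

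In the remaining region, $R/\sqrt{m(\tau)m(\eta)}$ and its derivatives grow at most polynomially in $\zeta$. So the kernel and all its derivatives are $O\big((1+u^2)^{-1}(1+\zeta^2)^{-1}\big)$ everywhere.

Cut the kernel by a smooth partition of unity at unit scale, and expand each piece in a Fourier series. This writes $S_\lambda$ as an absolutely convergent sum of rank-one operators. Hence $S_\lambda$ is of trace class and is continuous in $\lambda$ in trace norm. Its trace is the integral over the diagonal:
$$\operatorname{Tr}S_\lambda=-\frac1{2\pi}\int w'\cdot\int\Big(\frac{\tau m'(\tau)}{m(\tau)}-2r\Big)d\tau=\kappa(m)\int(\phi'-1).$$
The last equality is an integration by parts.

Finally, $V_\lambda^*V_\lambda=I+\int_0^\lambda V_\mu^*S_\mu V_\mu\,d\mu$, and the integrand is continuous in trace norm. Therefore
$$\partial_\lambda\log\det V_\lambda^*V_\lambda=\operatorname{Tr}(V_\lambda^{-1}S_\lambda V_\lambda)=\operatorname{Tr}S_\lambda .$$
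Integrating over $\lambda$ proves the lemma. ∎

The next lemma says that, in the coordinate $\xi_a$, every noise $dY^a$ is the stationary noise of the second kind on the whole line.

**Lemma 3.2.** *The map $\phi=\xi_a\circ\xi_0^{-1}$ satisfies the hypothesis of Lemma 3.1, and*
$$\int(\phi'-1)=2\log\rho_a(0,T). \tag{3.1}$$
*With $m=f$ and $r=s$, the operator $A_a$ is unitarily equivalent to $V^*V$.*

*Proof.* With $x=T/(1+e^{-z})$,
$$\phi(z)-z=\log\frac{a(x)-a(0)}x-\log\frac{a(T)-a(x)}{T-x}.$$
This is a smooth function of $x\in[0,T]$, so $\phi'-1$ is a Schwartz function. Its values at $x=0$ and $x=T$ give (3.1).

For $g\in C_c^\infty(0,T)$, define $g_a$ by $g_a\circ\xi_a=(\xi_a')^{-H}g$. We claim that
$$\Big\|\int g\,dY^a\Big\|^2=\frac1{2\pi}\int|\hat g_a|^2f .$$
For $H>\frac12$, the left side is $H(2H-1)\iint g(x)g(y)L_a(x,y)^{1-H}\,dx\,dy$, and the claim follows from (2.1) and (2.2). Both sides are analytic in $H\in(0,1)$, so it holds for all $H$.

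Consequently $g\mapsto g_0$ extends to a unitary map from $\mathcal H$ onto $\mathcal H_f$. Since $g_a=Vg_0$, the lemma follows. ∎

**Proof of Theorem 3.1.** By Lemma 4.1, $f$ satisfies the hypothesis of Lemma 3.1 with $r=s$, and $\kappa(f)=s^2/2$. Lemmas 3.1 and 3.2 then give $\log\det A_a=s^2\log\rho_a(0,T)$. ∎

**Proof of Theorem 3.2.** Equation (1.1) defines a linear homeomorphism between noise paths and solution paths. So equivalence follows from Proposition 2.2. The likelihood ratio of $y_m$ is
$$\Big(\frac{\det\Sigma^a_m}{\det\Sigma_m^0}\Big)^{-1/2}\exp\Big(-\tfrac12y_m^\top\big[(\Sigma^a_m)^{-1}-(\Sigma^0_m)^{-1}\big]y_m\Big).$$
This martingale converges almost surely to $dP^a_\theta/dP^0_\theta\in(0,\infty)$. The ratio of determinants converges to $\det A_a$ by Proposition 2.2. Hence the exponent converges too, and Theorem 3.1 gives the formula. ∎

For discrete observations we work with the process $U$ in place of its noise. Put
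$$G^a_x=\xi_a'(x)^{-H}U_{\xi_a(x)},\qquad 0<x<T.$$
For a finite set $N\subset(0,T)$, put
$$\Lambda(N)=\log\det\operatorname{Cov}(G^a_x)_{x\in N}-\log\det\operatorname{Cov}(G^0_x)_{x\in N}.$$

**Lemma 3.3.** *Let $d=a(T)-a(0)$.*

1. *There is a fractional Brownian motion $\tilde B$ such that*
$$\tilde B_{a(x)}-\tilde B_{a(0)}=a'(x)^HG^a_x+\big(d^H-d^{-H}(a(T)-a(x))^{2H}\big)B_{-1}. \tag{3.2}$$
*In particular, $G^a$ is $H$-Hölder in $L^2(\Omega)$ and tends to zero at $0$ and $T$.*
2. *If $N$ increases to a dense subset of $(0,T)$, then $\Lambda(N)\to(s^2-2H)\log\rho_a(0,T)$.*

*Proof.* (1) By scaling and translation, assume $a(0)=0$ and $d=1$. Only the joint law matters, so we construct $B$ from $\tilde B$. By time inversion, $\hat B_u=|u|^{2H}(\tilde B_{1-1/u}-\tilde B_1)$ is a two-sided fractional Brownian motion. So is $B_u=\hat B_{1+u}-\hat B_1$. We have $B_{-1}=\tilde B_1$ and
$$\tilde B_t=(1-t)^{2H}B_{t/(1-t)}+\big(1-(1-t)^{2H}\big)B_{-1}.$$
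Take $t=a(x)$ and use $\xi_a'=a'/(a(1-a))$.

(2) Apply Lemma 3.1 with $m=f_U$, $r=s-1$ and $\phi=\xi_a\circ\xi_0^{-1}$. In $\mathcal H_{f_U}$, the Dirac mass at $z$ represents $U_z$. The operator $V$ sends it to $\phi'(z)^{-H}$ times the Dirac mass at $\phi(z)$. So $e^{\Lambda(N)}$ is the determinant of the compression of $V^*V$ to the span of the Dirac masses on $\xi_0(N)$. These spans increase to a dense subspace. Now use Proposition 2.2, (3.1) and Lemma 4.1. ∎

It remains to show that $\Lambda$ is already close to its limit on the observation grid. From now on, assume the hypotheses of Theorem 3.3, with $\varepsilon$ below a small absolute constant $\varepsilon_0\le\frac18$. Take $T=n$. Lemma 4.2 provides a smooth increasing function $a$ on $\mathbb R$ such that, with $b=\log a'$,
$$a(k)=t_k\quad(0\le k\le n),\qquad |b'|\le C\varepsilon,\qquad |b''|+|b'''|\le C\varepsilon^2. \tag{3.3}$$
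Everything proved for $a$ also applies to the identity clock.

**Lemma 3.4.** *Let $\Pi$ be an orthogonal projection in $L^2(\Omega)$ that annihilates $G^a_1,\dots,G^a_{n-1}$. Put $Z_x=\Pi G^a_x$ on $(0,n)$, and $Z_x=0$ elsewhere. Then*
$$Z|_{\mathbb Z}=0,\qquad \|Z_x-Z_y\|\le C|x-y|^H,\qquad \Big\|\int g(x)Z_x\,dx\Big\|\le C\|g\|_{L^2}. \tag{3.4}$$

*Proof.* Let $B^\circ$ be $\tilde B$ minus its piecewise linear interpolation at the points $t_k$. Put $\tilde Z_x=a'(x)^{-H}B^\circ_{a(x)}$. We first prove (3.4) for $\tilde Z$.

Within one cell $[t_{k-1},t_k]$ we have $\|B^\circ_t-B^\circ_{t'}\|\le2|t-t'|^H$, and $B^\circ$ vanishes at the ends of the cell. This gives the first two properties.

For $t$ in the $k$-th cell, $B^\circ_t$ is the Wiener integral of a function supported in that cell, bounded by $1$, and of mean zero. Consider non-adjacent cells $j,k$ at distance $d_{jk}$. Integrate the kernel $H(2H-1)|t-t'|^{2H-2}$ by parts in each variable. The covariances of $\tilde Z$ between the two cells are then at most
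$$C\big(h_jh_k/d_{jk}^2\big)^{2-H}$$
in absolute value. Neighbouring steps are comparable, so $\sum_jh_jh_k/d_{jk}^2\le C$. Schur's test gives the third property.

Now let $X$ be a linear functional of $\tilde Z$. By (3.2), $X=X'+\gamma B_{-1}$, where $\gamma$ is a number, $X'$ lies in the closed span of $U$, and $\Pi X'$ is the same functional of $Z$. By Proposition 2.1, the squared correlation of $X'$ and $B_{-1}$ is at most $1-v_H$. Hence
$$v_H\|\Pi X'\|^2\le v_H\|X'\|^2\le\operatorname{Var}(X'\mid B_{-1})\le\|X\|^2 .$$
This transfers (3.4) to $Z$. ∎

The Cameron–Martin norm of $G^a$ is given by
$$Q_a(G)=\frac1{2\pi}\int\frac{|\hat F|^2}{f_U},\qquad F\circ\xi_a=(\xi_a')^HG,\quad F\in W^{H+\frac12,2}(\mathbb R). \tag{3.5}$$
Since $\phi$ preserves Sobolev spaces, $Q_a$ and $Q_0$ have the same domain $\mathcal C$.

**Proof of Theorem 3.3.** For $H=\frac12$ both determinants equal $1$. For $\varepsilon>\varepsilon_0$, the claim follows from $v_H^n\le D(t),D_n\le1$, because the main term is $O(n\varepsilon)$. So assume $H\ne\frac12$ and $\varepsilon\le\varepsilon_0$. Let $N=\{1,\dots,n-1\}$.

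*Step 1: reduction to $\Lambda(N)$.* Put $v_a=\operatorname{Var}(B_{-1}\mid G^a_N)$. By (3.2),
$$D(t)\prod_{k=1}^nh_k^{2H}=(t_n-t_0)^{2H}\,v_a\,\det\operatorname{Cov}(G^a_N)\prod_{k=1}^{n-1}a'(k)^{2H}.$$
By Proposition 2.1, with $Z=G^a-\mathbb E[G^a\mid G^a_N]$,
$$v_a-v_H=\Big\|\frac{\cos\pi H}{2\pi}\int_0^n\frac{\xi_a'(x)^{1+H}}{\cosh(\xi_a(x)/2)}Z_x\,dx\Big\|^2 .$$
Lemmas 3.4 and 4.3(1) show that this is $O(\varepsilon)$. The same holds for $v_0-v_H$.

By (3.3), $\log h_k=\frac12(b(k-1)+b(k))+O(\varepsilon^2)$. Divide the determinant identity by its version for the identity clock. Since $\varepsilon\le n\varepsilon^2$, we get
$$\log\frac{D(t)}{D_n}=2H\log\rho_a(0,n)+\Lambda(N)+O(n\varepsilon^2). \tag{3.6}$$

*Step 2: refining the grid.* Let $N'\supset N$ be a finite subset of $(0,n)$. Let $K_a$ be the inverse of the conditional covariance matrix of $G^a_{N'\setminus N}$ given $G^a_N$. Then
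$$\Lambda(N)-\Lambda(N')=\log\det(K_aK_0^{-1}),$$
and
$$y^\top K_ay=\min\{Q_a(G):\ G|_N=0,\ G|_{N'\setminus N}=y\}.$$

Take $Z=\mathbb E[G^0\mid G^0_{N'}]-\mathbb E[G^0\mid G^0_N]$. Its paths lie in a finite-dimensional subspace of $\mathcal C$ and vanish on $N$. Each path minimizes $Q_0$ given its own values on $N'$. The values on $N'\setminus N$ have covariance $K_0^{-1}$. The inequality $\log x\le x-1$ therefore gives
$$\log\det(K_aK_0^{-1})\le\operatorname{Tr}\big((K_a-K_0)K_0^{-1}\big)\le\mathbb E[Q_a(Z)-Q_0(Z)].$$
By Lemmas 3.4 and 4.3(2), the right side is at most $Cn\varepsilon^2$. Interchanging the two clocks gives the opposite bound. Thus
$$|\Lambda(N)-\Lambda(N')|\le Cn\varepsilon^2,$$
uniformly in $N'$.

*Step 3: conclusion.* Let $N'$ increase to a dense set. Lemma 3.3(2) and (3.6) give
$$\log\frac{D(t)}{D_n}=s^2\log\rho_a(0,n)+O(n\varepsilon^2).$$
Finally, $b(0)=\log h_1+O(\varepsilon)$ and $b(n)=\log h_n+O(\varepsilon)$. ∎

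**Remark 3.3.** The symbol of $D_n$ is $|1-e^{i\lambda}|^{2s}$ times a positive function with Hölder continuous derivative. For such symbols, Widom's theorem [14] gives $D_n\sim E_H\,g_H^{\,n}\,n^{s^2}$ with positive constants $E_H$ and $g_H$. So when $n\varepsilon^2\to0$,
$$D(t)\sim E_H\,g_H^{\,n}\Big(\frac{t_n-t_0}{\sqrt{h_1h_n}}\Big)^{s^2}.$$
We do not prove that the error term $n\varepsilon^2$ is optimal.

## 4. Appendix

**Lemma 4.1.** *The functions $f$ and $f_U$ satisfy the hypothesis of Lemma 3.1 with $c_0=c_H$, for $r=s$ and $r=s-1$ respectively. Moreover $\kappa(f)=s^2/2$ and $\kappa(f_U)=s^2/2-H$.*

*Proof.* In Stirling's series for $\log\Gamma(p+i\tau)+\log\Gamma(p-i\tau)$, the terms of order $1/\tau$ cancel. So $f(\tau)=c_H\tau^{2s}(1+O(\tau^{-2}))$ in a sector around the positive axis. Cauchy's estimates give the bounds on the derivatives, for $f_U$ as well.

We have $\kappa(f)=0$ at $s=0$. With $\psi=\Gamma'/\Gamma$,
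$$\begin{aligned}\frac{d\kappa(f)}{ds}&=\frac1\pi\int\big(\operatorname{Re}\psi(\tfrac12+s+i\tau)-\log|\tau|\big)d\tau\\&=\frac2\pi\lim_{R\to\infty}\big(\operatorname{Im}\log\Gamma(\tfrac12+s+iR)-R\log R+R\big)=s,\end{aligned}$$
again by Stirling's formula. The value of $\kappa(f_U)$ follows from $\int\log(1+H^2/\tau^2)\,d\tau=2\pi H$. ∎

**Lemma 4.2.** *If $\varepsilon_0$ is small enough, there is a function $a$ satisfying (3.3).*

*Proof.* Join the points $(k-\frac12,\log h_k)$ by line segments, and extend linearly to $\mathbb R$. Convolve with a fixed even mollifier supported in $[-\frac14,\frac14]$. The result $b_*$ satisfies
$$|b_*'|\le\varepsilon,\qquad |b_*''|+|b_*'''|\le C\varepsilon^2,\qquad \int_{k-1}^ke^{b_*}=h_k(1+O(\varepsilon^2)).$$
Fix a smooth $\chi\ge0$, not identically zero, supported in $(-1,0)$. Set $a(0)=t_0$ and
$$a'(x)=e^{b_*(x)}\Big(1+\sum_{k=1}^nc_k\chi(x-k)\Big).$$
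The conditions $\int_{k-1}^ka'=h_k$ determine numbers $c_k=O(\varepsilon^2)$. Then $a'>0$ and (3.3) holds. ∎

**Lemma 4.3.** *Let $H\neq\frac12$, let $a$ satisfy (3.3), and let $Z$ be any process that vanishes outside $(0,n)$ and satisfies (3.4).*

1. *We have $\displaystyle\Big\|\int_0^n\frac{\xi_a'(x)^{1+H}}{\cosh(\xi_a(x)/2)}Z_x\,dx\Big\|\le C\varepsilon^{1/2}$.*
2. *If the paths of $Z$ lie in a finite-dimensional subspace of $\mathcal C$, then $|\mathbb E[Q_a(Z)-Q_0(Z)]|\le Cn\varepsilon^2$.*

*Proof.* Let $M$ be the power of two with $\frac1{8\varepsilon}<M\le\frac1{4\varepsilon}$. Then $M\le n/4$, and $a'$ varies by a bounded factor on any interval of length $4M$. Consequently
$$|a(x)-a(y)|\ge cM\max(a'(x),a'(y))\qquad\text{if }|x-y|\ge M. \tag{4.1}$$

For an interval $J$, put $\beta_J=\sup_{|g|\le1}\|\int_Jg(x)Z_x\,dx\|$. By (3.4), $\beta_J\le C|J|^{1/2}$. If $J$ is within distance $|J|$ of $0$ or $n$, then also $\beta_J\le C|J|^{1+H}$. For any kernel $k$,
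$$\Big|\mathbb E\iint_{J\times J'}k(x,y)Z_xZ_y\,dx\,dy\Big|\le2\beta_J\beta_{J'}\sup_{J\times J'}\big(|k|+|J||\partial_xk|\big). \tag{4.2}$$
To see this, write $k(x,y)=k(x_0,y)+\int_{x_0}^x\partial_uk(u,y)\,du$ with $x_0=\inf J$, and apply the Cauchy–Schwarz inequality.

*Step 1: the kernel of $Q_a-Q_0$.* The reflection formula gives
$$\frac1{f_U(\tau)}=\frac{|\Gamma(1+H+i\tau)|^2}{\pi c_H}\Big(\cosh\pi\tau-\frac{\cos^2\pi H}{\cosh\pi\tau}\Big).$$
Write the second term as $-\hat\omega(\tau)$. The function $\hat\omega$ decays exponentially, and its nearest singularities are simple poles at $\pm i/2$. Shifting the contour shows that $\omega$, $\omega'$ and $\omega''$ are $O(e^{-|z|/2})$. In (3.5), this term has the kernel $-O_a$, where
$$O_a(x,y)=\big(\xi_a'(x)\xi_a'(y)\big)^{1+H}\omega\big(\xi_a(x)-\xi_a(y)\big).$$

For the first term, take $G\in C_c^\infty(0,n)$ and define $F_p$ by $F_p\circ\xi_a=(\xi_a')^{p-1}G$. For $0<p<\frac12$, formulas (2.1) and (2.2) express $\iint L_a^p\,G(x)G(y)$ as a multiple of $\int|\hat F_p|^2|\Gamma(p+i\tau)|^2\cosh\pi\tau$. Continue this identity analytically to $p=1+H$. With a constant $\gamma_H$, we obtain
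$$Q_a(G)-Q_0(G)=\gamma_H\,\mathrm{f.p.}\!\iint k\,G(x)G(y)-\iint(O_a-O_0)\,G(x)G(y), \tag{4.3}$$
where f.p. denotes the finite part and
$$k=L_a^{1+H}-L_0^{1+H}=|x-y|^{-2-2H}\big(\rho_a^{-2-2H}-1\big).$$

Let $W_\ell$ be the union of the products of equal or adjacent dyadic intervals of length $\ell$. The finite part is needed only on $W_1$, where it equals
$$-\frac12\iint_{W_1}k\,(G(x)-G(y))^2+\int G(x)^2\Big(\mathrm{f.p.}\!\int_{\{y:(x,y)\in W_1\}}k\,dy\Big)dx. \tag{4.4}$$

The space $C_c^\infty(0,n)$ is dense in $\mathcal C$. Convergence in $\mathcal C$ implies convergence in the $H$-Hölder norm, by Lemma 3.3(1). It also implies convergence in $L^2$ of the functions $F$ in (3.5), for both clocks. Since $k=O(|x-y|^{-2H})$ near the diagonal, (4.3) and (4.4) extend to all $G\in\mathcal C$. We now take $G=Z$ and estimate expectations.

*Step 2: the kernel $k$.* We have
$$\rho_a(x,y)=\int_0^1\exp\Big(b(y+u(x-y))-\frac{b(x)+b(y)}2\Big)du .$$
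On the diagonal, $\rho_a=1$ and $\partial_x\rho_a=0$. For $|x-y|\le4M$, the function $\rho_a$ is bounded above and below, and its second and third derivatives are $O(\varepsilon^2)$. In this range, therefore,
$$|k|+|x-y||\partial_xk|\le C\varepsilon^2|x-y|^{-2H}.$$
Taylor's formula also gives $k=|x-y|^{-2H}\big(k_*(x)+O(\varepsilon^2|x-y|)\big)$ with $k_*=O(\varepsilon^2)$. So the inner finite part in (4.4) is $O(\varepsilon^2)$. By (3.4), the region $W_1$ contributes $O(n\varepsilon^2)$.

For $\ell=1,2,4,\dots,M/2$, the set $W_{2\ell}\setminus W_\ell$ meets $[0,n]^2$ in $O(n/\ell)$ squares of side $\ell$. On these squares $\ell\le|x-y|\le4\ell$. By (4.2), they contribute $O(n\varepsilon^2\ell^{-2H})$ together. The sum over $\ell$ is $O(n\varepsilon^2)$.

The complement of $W_M$ consists of squares of side $M$. There (4.1) gives
$$L_a\le C\varepsilon^2,\qquad|\nabla\log L_a|\le C\varepsilon,\qquad\int_{|y-x|\ge M}L_a\,dy\le C\varepsilon .$$
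By (4.2), the kernel $L_a^{1+H}$ contributes at most $C\varepsilon^{1+2H}\iint L_a$ on each square. The total is $O(n\varepsilon^{2+2H})$. The same holds for $L_0^{1+H}$.

*Step 3: a partition adapted to the endpoints.* Divide $[M,n-M]$ into $O(n\varepsilon)$ *middle blocks* of length between $M$ and $2M$. Divide $(0,M]$ into *end blocks* $[\ell,2\ell]$, with $\ell=M/2,M/4,\dots$. Divide $[n-M,n)$ symmetrically.

On $[M,n-M]$, (4.1) gives $\xi_a'\le C\varepsilon$ and $|\xi_a''|\le C\varepsilon\xi_a'$. On $(0,M]$ we have $c\le x\xi_a'(x)\le C$, and
$$\xi_a(x)=\log x+q(x),\qquad|q'|\le C\varepsilon,\qquad|q''|\le C\varepsilon^2. \tag{4.5}$$
Indeed, $q(x)=\log\int_0^1e^{b(ux)}du-\log(a(n)-a(x))$. The right end is symmetric. Thus every block satisfies $|\xi_a(J)|\le C$, and $|J||\xi_a''|\le C\xi_a'$ on $J$.

Choose $z_J\in\xi_a(J)$, and put $\alpha_J=\beta_J\sup_J(\xi_a')^{1+H}$. For the end blocks,
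$$\sum_{\rm end}|J|^{1/2}\alpha_J\le C\sum_{\rm end}|J|^{-\frac12-H}\beta_J\le C\sum_{\ell\in2^{\mathbb Z}}\min(\ell^{1/2},\ell^{-H})\le C. \tag{4.6}$$
For a middle block, $\alpha_J\le C\varepsilon^{\frac12+H}|\xi_a(J)|$. Hence, for every $z$,
$$\sum_{\rm middle}\alpha_Je^{-|z-z_J|/2}\le C\varepsilon^{\frac12+H}. \tag{4.7}$$
For a left end block, (4.5) gives
$$e^{-(\xi_a(M)-z_J)/2}\le C(\varepsilon|J|)^{1/2}, \tag{4.8}$$
and the symmetric bound holds on the right.

We also have $\xi_a(M)\le C$, because $a(M)-a(0)\le C(a(2M)-a(M))$. Similarly, $\xi_a(n-M)\ge-C$. The norm in assertion (1) is at most $C\sum_J\alpha_Je^{-|z_J|/2}$. By (4.6)–(4.8), this is $O(\varepsilon^{1/2})$, which proves (1).

*Step 4: the kernel $O_a-O_0$.* By (4.2), the contribution of $O_a$ on $J\times J'$ is at most
$$C\alpha_J\alpha_{J'}e^{-|z_J-z_{J'}|/2}.$$
Summing with (4.6)–(4.8) gives the following totals:

- $O(n\varepsilon^{2+2H})$ for pairs of middle blocks;
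- $O(\varepsilon^{1+H})$ for pairs of an end block and a middle block;
- $O(\varepsilon)$ for pairs of blocks at opposite ends.

The same bounds hold for $O_0$.

For two blocks at the same end, say the left one, we use cancellation between the clocks. Put
$$E_a(x,y)=(xy)^{1+H}O_a(x,y)-\omega(\log(x/y)).$$
By (4.5) and the decay of $\omega,\omega',\omega''$, for $x,y\le M$,
$$|E_a|+|x\,\partial_xE_a|\le C\varepsilon\max(x,y)\,e^{-|\log(x/y)|/2}=C\varepsilon\sqrt{xy}.$$
The same bound holds for $E_0$, and $O_a-O_0=(xy)^{-1-H}(E_a-E_0)$. By (4.2) and (4.6), these pairs contribute at most
$$C\varepsilon\Big(\sum_{\rm end}|J|^{-\frac12-H}\beta_J\Big)^2\le C\varepsilon .$$
Since $\varepsilon\le n\varepsilon^2$, Steps 2 and 4 prove (2). ∎
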